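\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{EXAMPLE}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\QED}{$\mathcal{QED}$.\bigskip}

\begin{document}

\title{Exact max-strong laws and a max-law of the iterated logarithm
for high dimensional arrays under physical dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
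\maketitle

\begin{abstract}
We give necessary and sufficient conditions on the dimension $k_n$ for
$\max_{i\le k_n}|n^{-1}\sum_{t\le n}x_{i,t}|$ to vanish almost surely throughout
classes of $\Lp$-physical dependent arrays, $p>2$. The arrays may be
non-stationary, and dependence across coordinates is arbitrary. The criterion is a
series test in the \emph{non-increasing rearrangement} of the dependence
coefficients, so the position of the influential lags is irrelevant. If the
rearranged coefficients have a common summable bound, the strong law holds for
$k_n=O((n\ln n)^{p/2})$, and outside this range even the weak law can fail.
Summability was previously known to give a weak law for $k_n=o(n^{p/2})$. We also
obtain almost sure rates, and a law of the iterated logarithm in growing dimension
with the exact constant. The results are applied to sample covariances at all lags.
\end{abstract}

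\section{Introduction}

This article determines how quickly the dimension $k_n$ of a zero mean, weakly
dependent array $\{x_{i,t}\}$ may grow if its largest sample mean
\begin{equation}
\cM_n:=\max_{1\le i\le k_n}\left|\frac1n\sum_{t=1}^n x_{i,t}\right|
\end{equation}
is to converge to zero almost surely. As in \citet{Hill}, convergence in probability
is called a \emph{max-WLLN} and almost sure convergence a \emph{max-SLLN}. Serial
dependence is measured by the $\Lp$-physical dependence coefficients $\theta_i(m)$
of \citet{Wu05}, with $p>2$.

Theorem 2.4.a of \citet{Hill} gives $\cM_n\to0$ in $\Lp$ for $k_n=o(n^{p/2})$ when
the sums $\sum_m\theta_i(m)$ are bounded. Inequalities of \citet{ASW} and
\citet{MS} lead to the same range. Hill obtains a max-SLLN only under independence.
He lists a max-SLLN under dependence, and a high dimensional law of the iterated
logarithm [LIL], as open problems.

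The best coordinate-wise bounds we know of are the Nagaev inequalities of
\citet[Theorem 2]{LXW} and \citet[Theorem 2]{WW}. These assume stationarity and a
decay rate such as $\sum_{m\ge l}\theta_i(m)=O(l^{-\alpha})$. A union bound then
gives a max-WLLN for $k_n=o(n^{p/2+\alpha p})$ if $0<\alpha<1/2-1/p$, and for
$k_n=o(n^{p-1})$ if $\alpha>1/2-1/p$. The maximal versions in \citet{LXW}, with the
Borel--Cantelli lemma, give a max-SLLN in slightly smaller ranges. See also
\citet{ZW} for vectors, \citet{Gir} for random fields, and \citet[Lemma A.1]{Jir}.
All of these penalize a coefficient according to how distant its lag is. Bounds that
ignore distance are known for linear processes \citep[Theorem 1]{WW}, and at the
level of Burkholder's inequality \citep[e.g.][]{JWWX}, which stops at $n^{p/2}$.
Exact almost sure results exist for maxima built from iid data
\citep[e.g.][]{LR}, and the LIL is known for stationary sequences of fixed
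dimension \citep{Wu07,Cuny}.

Let $\psi_r$ bound the $r$th largest of $\theta_i(0),\theta_i(1),\ldots$ for
every $i$. We prove three results; Table \ref{tab} collects the resulting ranges.

($i$) For polynomial-type $k_n$ and rates $a_n$ inside the range permitted by iid
data, $\cM_n=o(a_n)$ a.s.\ for all such arrays \emph{if and only if}
\[
\sum_{n}\frac{k_n}{n}\left(\frac{\psi_n}{a_n}\sqrt{\frac{n}{\ln k_n}}\right)^p<\infty .
\]
The sequence $\psi$ need be neither regular nor summable.

($ii$) Summability of $\psi$ guarantees the max-SLLN if and only if
$k_n=O((n\ln n)^{p/2})$. If only $\sup_i\sum_m\theta_i(m)<\infty$ is known, the exact
condition is $\sum_n k_nn^{-1}(n\ln n)^{-p/2}<\infty$.

($iii$) The series in ($i$) also governs a max-LIL, with normalization
$\sqrt{2\ln(k_n\ln n)/n}$ and the long run standard deviation as the constant.

Even as weak laws these go past the ranges quoted above. The gain is a factor
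$(\ln n)^{p/2}$ when $\alpha<1/2-1/p$, and it can be a power of $n$ when the
influential lags are scattered (Examples \ref{ex:poly} and \ref{ex:scatter}).

The proofs rest on one maximal inequality. We use dyadic groups of lags as in
\citet{WW}, but form them by rank. The new step is a stopping rule. Given a rare
event, we reveal the innovations behind $x_{i,t}$ in order of influence, and stop
just before they make the event substantially more likely. The H\"older inequality
of \citet{Fin} shows that few times $t$ can stop early, in the spirit of the
read-$k$ bounds of \citet{GLSS}. The event is still rare at the stopping point, so
a logarithmic Sobolev estimate applies to the remaining part of $x_{i,t}$. That
estimate is a product space analogue of an inequality of \citet{Tal} for the
discrete cube, proved by the entropy method \citep[cf.][]{BBLM}.

Section \ref{sec:main} states the results, Section \ref{sec:app} gives an
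application, and Section \ref{sec:conc} concludes. Proofs are in Appendix
\ref{app}.

We fix $p>2$ and put $q:=p/(p-1)$ and $L(x):=\ln(x\vee e)$. The $\Lp$-norm is
$\|\cdot\|_p$, and $\{k_n\}$ is a non-decreasing sequence of positive integers.
Constants $K>0$ vary from one occurrence to the next. In the lemmas and their proofs
they depend on $p$ alone. Elsewhere they may also depend on the given sequences.

\section{High dimensional maximal inequalities and strong laws}\label{sec:main}

\subsection{Physical dependence profiles}

For each $i\in\mathbb N$ let $\{\epsilon_{i,t}\}_{t\in\mathbb Z}$ be independent, and let
\[
x_{i,t}=g_{i,t}(\epsilon_{i,t},\epsilon_{i,t-1},\ldots)\in\Lp,\qquad \E x_{i,t}=0,\qquad t\ge1,
\]
with measurable $g_{i,t}$. Nothing is assumed about the joint law over $i$. Write
$x'_{i,t}(m)$ for $x_{i,t}$ with $\epsilon_{i,t-m}$ replaced by an independent copy,
and set
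\[
\theta_i(m):=\sup_{t\ge1}\|x_{i,t}-x'_{i,t}(m)\|_p,\qquad m\ge0 .
\]
We assume $\theta_i(m)\to0$ as $m\to\infty$, and denote the $r$th largest of these
numbers by $\theta_i^*(r)$.

A \emph{profile} is a non-negative, non-increasing, square summable sequence
$\psi=\{\psi_r\}_{r\ge1}$. Coordinate $i$ \emph{has profile} $\psi$ if
$\theta_i^*(r)\le\psi_r$ for all $r$. The class $\mathfrak P(\psi)$ consists of the
arrays in which every coordinate has profile $\psi$. The influential lags may differ
between coordinates.

\begin{remark}
\citet{Hill} states his condition with the maximum over $t$ outside the sum over
$m$. The two orders agree under stationarity. In general the maximum must be inside,
as it is in his proof: $x_{i,t}=\epsilon_{i,1}$ has a single non-zero coefficient for
each $t$, yet obeys no law of large numbers.
\end{remark}

Define
\[
\cZ_{i,n}:=\max_{1\le l\le n}\left|\sum_{t=1}^l x_{i,t}\right|
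\quad\text{and}\quad
\cM_n^*:=\frac1n\max_{1\le i\le k_n}\cZ_{i,n}\ge\cM_n .
\]
For a profile $\psi$ and real numbers $v\ge0$ and $k\ge1$, put
\begin{gather*}
\Psi_n:=\sum_{r\le n}\psi_r,\qquad
\cV_n:=\sum_{r\le n}(\psi_r\wedge v),\qquad
\cD_n:=n^{1/p}\sum_{r\le n}r^{1/2-1/p}\psi_r+n\Big(\sum_{r>n}\psi_r^2\Big)^{1/2},\\
\cH_n(k):=n^{1/p}\Psi_n+\frac{\cD_n}{\sqrt{L(k)\wedge n^{1-2/p}}}.
\end{gather*}

\begin{lemma}\label{lm:main}
There is a constant $K_p$, depending only on $p$, with the following property. Let
coordinate $i$ have profile $\psi$, let $\sup_t\|x_{i,t}\|_2\le v$, and put
\[
\cR_n(k):=K_p\left\{\cV_n\sqrt{nL(k)}+k^{1/p}\cH_n(k)\right\}.
\]
$a.$ For all $n\ge1$ and real $k\ge1$,
\[
\PP\big(\cZ_{i,n}>\cR_n(k)\big)\le\frac1k
\quad\text{and}\quad
\E\big[\cZ_{i,n}^p\I\{\cZ_{i,n}>\cR_n(k)\}\big]\le\frac{\cR_n(k)^p}{k}.
\]
$b.$ If the assumptions hold for all $i\le k$, then
$\|\max_{i\le k}\cZ_{i,n}\|_p\le2\cR_n(k)$. If $(\psi,v)$ varies with $i$, the same
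holds with the largest of the corresponding $\cR_n(k)$.
\end{lemma}

\begin{remark}\label{rm:tri}
The lemma is non-asymptotic, so it covers triangular arrays with trending
coefficients. Let $\Theta_n:=\max_{i\le k_n}\sum_m\theta_i(m)$. For $\psi=\theta_i^*$
we have $\psi_n\le\Theta_n/n$, hence $\cD_n\le2\sqrt n\,\Theta_n$, and therefore
\[
\|\cM_n^*\|_p\le\frac{K}{\sqrt{L(k_n)\wedge n^{1-2/p}}}\cdot\frac{k_n^{1/p}\Theta_n}{\sqrt n}.
\]
The last fraction is the bound of \citet[Theorem 2.4.a]{Hill}. Its order is thus
improved whenever $k_n\to\infty$.
\end{remark}

\begin{remark}
The proof uses the time axis only through the fact that $t\mapsto t-m$ is one-to-one.
The lemma, and all upper bounds below, therefore hold for two-sided filters. They
also hold for random fields on $\mathbb Z^d$ summed along any sequence of distinct
sites, with constants free of $d$.
\end{remark}

\subsection{A series test}

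Our main result gives the weak and the strong law, with rates, for an arbitrary
profile. For a positive sequence $\{a_n\}$ write
\begin{equation}\label{rho}
\varrho_n:=k_n\left(\frac{\psi_n}{a_n}\sqrt{\frac{n}{L(k_n)}}\right)^p .
\end{equation}

\begin{theorem}[max-SLLN: series test]\label{thm:test}
Let $\psi$ be a profile. Let $k_n$ and $a_n$ be regularly varying with indices
$\kappa>0$ and $-\gamma$, where $0\le\gamma<1/2$ and $\kappa+p\gamma<p-1$.
\smallskip\newline
$a.$ $\cM_n/a_n\to0$ in probability for every array in $\mathfrak P(\psi)$ if and only
if $\varrho_n\to0$. In that case $\cM_n^*/a_n\to0$ in $\Lp$.
\smallskip\newline
$b.$ If $\sum_n\varrho_n/n<\infty$, then $\cM_n^*/a_n\to0$ a.s.\ for every array in
$\mathfrak P(\psi)$. Otherwise $\limsup_n\cM_n/a_n=\infty$ a.s.\ for some array in
$\mathfrak P(\psi)$ whose coordinates are stationary and mutually independent.
\end{theorem}

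\begin{example}[\textbf{Polynomial Decay}]\label{ex:poly}
Take $a_n=1$ and $\psi_r=Kr^{-1-\alpha}$ with $-1/2<\alpha<1/2-1/p$. Values
$\alpha\le0$ allow long memory. Then $\varrho_n$ is of order
$k_n/\{n^{p/2+\alpha p}(\ln n)^{p/2}\}$. For $\alpha>0$ this profile is implied by the
tail condition of \citet{WW}, imposed uniformly in $i$, because
$r\theta_i^*(2r)\le\sum_{m\ge r}\theta_i(m)$. The \emph{strong} law holds for
$k_n=O(n^{p/2+\alpha p}(\ln n)^b)$ with any $b<p/2-1$. This exceeds the range
$o(n^{p/2+\alpha p})$ that their inequality gives for the \emph{weak} law.
\end{example}

\subsection{Summable dependence}

We next drop all regularity of $k_n$ and consider three classes of arrays:
\begin{align*}
\mathfrak A:&\quad \textstyle\sum_r\sup_i\theta_i^*(r)<\infty,\\
\mathfrak B:&\quad \textstyle\sup_i\sum_m\theta_i(m)<\infty,\\
\mathfrak C:&\quad \textstyle\sup_i\sum_r r^{1/2-1/p}\theta_i^*(r)<\infty .
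\end{align*}
Class $\mathfrak B$ is Hill's setting with bounded $\Theta_n$. Its subclass
$\mathfrak A$ contains, for instance, any array of arbitrarily coupled copies of one
$\Lp$-physical dependent stationary process. A law holds \emph{on} a class if it
holds for each member.

\begin{theorem}[max-SLLN: summable dependence]\label{thm:sum}
\mbox{}\smallskip\newline
$a.$ If $k_n=O((n\ln n)^{p/2})$, then $\cM_n\to0$ a.s.\ and in $\Lp$ on $\mathfrak A$.
For any other $\{k_n\}$ the max-WLLN fails for an array in $\mathfrak A$ made of
independent copies of one bounded stationary process.
\smallskip\newline
$b.$ Let $\bar k_n:=(nL(n))^{p/2}$. The max-WLLN holds on $\mathfrak B$ if and only if
$k_n=o(\bar k_n)$, and convergence is then in $\Lp$. The max-SLLN holds on
$\mathfrak B$ if and only if $\sum_nk_n/(n\bar k_n)<\infty$.
\smallskip\newline
$c.$ Claim $(b)$ holds for $\mathfrak C$ with $\bar k_n:=n^{p-1}$.
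\smallskip\newline
All convergence statements remain true for $\cM_n^*$.
\end{theorem}

\begin{remark}
The counterexamples in ($c$) are serially iid, so $\mathfrak C$ admits exactly the
dimensions that serially iid coordinates with bounded $p$th moments do. All our
counterexamples have independent coordinates. Within these classes, therefore,
assuming mixing across $i$ cannot enlarge the range of $k_n$.
\end{remark}

\begin{example}[\textbf{Scattered Lags}]\label{ex:scatter}
Let $x_{i,t}$ be the centered version of $G(\sum_{r\ge1}r^{-2}\epsilon_{i,t-m_{i,r}})$.
Here $m_{i,1},m_{i,2},\ldots$ are arbitrary distinct lags, the innovations are
$\mathcal L_{2p}$-bounded, and $|G(y)-G(z)|\le K(1+|y|+|z|)|y-z|$. Then
$\theta_i^*(r)\le Kr^{-2}$, so the array is in $\mathfrak C$ and the max-SLLN holds
whenever $\sum_nk_n/n^p<\infty$. If $m_{i,r}=2^r$, the tail $\sum_{m\ge l}\theta_i(m)$
can be of order $1/\ln l$. The condition of \citet{WW} then fails for every
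$\alpha>0$, and Hill's theorem requires $k_n=o(n^{p/2})$.
\end{example}

\subsection{Iterated logarithm}

At $\gamma=1/2$ Gaussian fluctuations appear, and the same series decides whether
they dominate. Put
\[
\ell_n:=L(k_n\ln n)\quad\text{and}\quad
\sigma:=\limsup_{n\to\infty}\max_{1\le i\le k_n}
\left\|\frac1{\sqrt n}\sum_{t=1}^nx_{i,t}\right\|_2 .
\]

\begin{theorem}[max-LIL]\label{thm:lil}
Let $\psi$ be a summable profile, and let $k_n$ be regularly varying with index
$\kappa\in[0,p/2-1)$. Consider the condition
\begin{equation}\label{lilcond}
\sum_n\frac{k_n}{n}\left(\frac{n\psi_n}{\sqrt{\ell_nL(k_n)}}\right)^p<\infty .
\end{equation}
$a.$ Under \eqref{lilcond}, every array in $\mathfrak P(\psi)$ satisfies
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{\sqrt n\,\cM_n}{\sqrt{2\ln(k_n\ln n)}}\le\sigma\quad a.s.
\end{equation}
$b.$ If in addition $g_{i,t}$ is free of $(i,t)$ and the $\epsilon_{i,t}$ are iid over
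$(i,t)$, then \eqref{lil} is an equality.
\smallskip\newline
$c.$ If $\kappa>0$ and \eqref{lilcond} fails, the left side of \eqref{lil} is a.s.\
infinite for some array in $\mathfrak P(\psi)$.
\end{theorem}

\begin{remark}
Lemma \ref{lm:main} with $k=1$ shows $\sigma<\infty$. For bounded $k_n$, condition
\eqref{lilcond} follows from summability, and ($b$) is the known stationary LIL. For
$\kappa>0$ and $\psi_r=Kr^{-1-\alpha}$, it reads
$\sum_nk_nn^{-1-\alpha p}(\ln n)^{-p}<\infty$.
\end{remark}

\section{Application: max-covariance}\label{sec:app}

Lagged products are a natural source of scattered lags. Let $\{y_{a,t}\}$,
$a\in\mathbb N$, be zero mean series driven by one independent sequence
$\{\epsilon_t\}$. Assume each has profile $\psi$ in the $\mathcal L_{2p}$-norm. For
non-decreasing $d_n$ define
\[
\hat\gamma_n(a,b,h):=\frac1n\sum_{t=1}^{n-h}y_{a,t+h}y_{b,t},\qquad
\mathcal T_n:=\max_{a,b\le d_n}\max_{0\le h<n}|\hat\gamma_n(a,b,h)-\E\hat\gamma_n(a,b,h)| .
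\]

\begin{theorem}
$\mathcal T_n\to0$ a.s.\ and in $\Lp$ in each of the following cases:
$(i)$ $\sum_r\psi_r<\infty$ and $d_n^2=O(n^{p/2-1}(\ln n)^{p/2})$;
$(ii)$ $\sum_rr^{1/2-1/p}\psi_r<\infty$ and $\sum_nd_n^2/n^{p-1}<\infty$.
\end{theorem}

To see this, treat $i=(a,b,h)$ as a coordinate, with $x_{i,t}$ the centered product
and $\epsilon_{i,t}:=\epsilon_{t+h}$. The index sets increase with $n$ and have size
$k_n=nd_n^2$, and $\mathcal T_n\le\cM_n^*$. H\"older's inequality gives
$\theta_i(m)\le K\{\tilde\theta_a(m)+\tilde\theta_b(m-h)\}$. Here $\tilde\theta_a$ are
the $\mathcal L_{2p}$-coefficients of $y_{a,t}$, set to zero at negative lags. Hence
$\theta_i^*(r)\le K\psi_{\lceil r/2\rceil}$ uniformly in $h$, and Theorem
\ref{thm:sum}.a,c applies. By contrast, the dependence adjusted norm
$\sup_l l^\alpha\sum_{m\ge l}\theta_i(m)$ typically grows like $h^\alpha$.

\section{Conclusion}\label{sec:conc}

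Under $\Lp$-physical dependence with $p>2$, the dimensions admitted by weak laws,
strong laws and the LIL are determined by the sizes of the dependence coefficients,
wherever their lags lie. Theorem \ref{thm:test} excludes the boundary
$\kappa+p\gamma=p-1$. There Lemma \ref{lm:main} gives sufficient conditions, and
Theorem \ref{thm:sum}.c is exact for its class, but we do not have an exact test for
every profile. We have also not tracked the dependence of constants on $p$, and make
no claim about sub-exponential or $\tau$-mixing arrays.

\appendix
\section{Appendix}\label{app}

\subsection{Supporting lemmas}

We use two standard facts. First, let $F\in\Lp$ be a function of independent
$\xi_1,\xi_2,\ldots$. Let $F^{(s)}$ be $F$ with $\xi_s$ replaced by an independent
copy, and let $\E_s$ denote expectation given $\xi_1,\ldots,\xi_s$. Since
$\E_sF-\E_{s-1}F=\E_s(F-F^{(s)})$, the Burkholder and Minkowski inequalities give
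\begin{equation}\label{burk}
\|\E_bF-\E_aF\|_p\le K\Big(\sum_{a<s\le b}\|F-F^{(s)}\|_p^2\Big)^{1/2},
\qquad 0\le a<b\le\infty .
\end{equation}
Second, call a family of functions of independent variables \emph{read-$w$} if each
variable is an argument of at most $w$ of the functions. By \citet{Fin},
\begin{equation}\label{finner}
\E\prod_{t=1}^nY_t\le\prod_{t=1}^n(\E Y_t^w)^{1/w}
\quad\text{for every non-negative read-$w$ family }\{Y_t\}.
\end{equation}

\begin{lemma}\label{lm:rare}
Let $F$ be as above with $\E F=0$. Put $\Delta_s:=|F-F^{(s)}|$,
$T:=(\sum_s\|\Delta_s\|_p^2)^{1/2}$ and $U:=(\sum_s\|\Delta_s\|_p^p)^{1/p}$. For $u>0$
and any event $B$ with $\PP(B)\le e^{-u}$,
\[
\|F\I_B\|_p\le K(T/\sqrt u+U).
\]
\end{lemma}

\noindent\textbf{Proof.}
By \eqref{burk}, $\|F\|_p\le KT$, so we may assume $u>4$. Let
$G:=(|F|-e^{u/(2p)}\|F\|_p)_+$. Then
\[
\PP(G>0)\le e^{-u/2},\qquad |G-G^{(s)}|\le\Delta_s,\qquad
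\|F\I_B\|_p\le Ke^{-u/(2p)}T+\|G\|_p .
\]
It remains to bound $\|G\|_p$. If it is non-zero, rescale so that $\|G\|_p=1$.

Let $\Phi$ vanish on $[0,1]$, with $\Phi'(y)=\min\{\ln y,u/4\}$ for $y\ge1$. This
function is convex and Lipschitz, and $\Phi(y)\ge(u/4)(y-e^{u/4})$. Hence
\[
\E\Phi(G^p)\ge(u/4)\{1-e^{u/4}\PP(G>0)\}\ge u/8 .
\]
Since $\Phi''(y)\le1/y$ and $0\le\Phi'\le u/4$, and since
$y\ln(y/z)-y+z\le(y-z)^2/z$,
\[
\Gamma(y,z):=\Phi(y)-\Phi(z)-\Phi'(z)(y-z)\le\min\{(y-z)^2/z,\ u|y-z|/4\}.
\]
The martingale $Y_s:=\E_sG^p$ starts at $1$ and converges to $G^p$ in
$\mathcal L_1$. Thus $\E\Phi(G^p)=\sum_s\E\Gamma(Y_s,Y_{s-1})$. On $\{Y_{s-1}=0\}$ we
have $Y_s=0$ a.s., so this set contributes nothing.

By the mean value theorem, $|Y_s-Y_{s-1}|\le\alpha_s+\beta_s$ with
\[
\alpha_s:=K\E_s[\Delta_s(G^{(s)})^{p-1}]\quad\text{and}\quad\beta_s:=K\E_s\Delta_s^p .
\]
Because $\E_s(G^{(s)})^p=Y_{s-1}$, the Cauchy--Schwarz inequality gives
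$\alpha_s^2\le KY_{s-1}\E_s[\Delta_s^2(G^{(s)})^{p-2}]$. Distinguishing
$\alpha_s\ge\beta_s$ from $\alpha_s<\beta_s$ gives
$\Gamma(Y_s,Y_{s-1})\le4\alpha_s^2/Y_{s-1}+u\beta_s/2$. Take expectations, apply
H\"older's inequality, and sum over $s$:
\[
u/8\le KT^2+KuU^p .
\]
So one of $T/\sqrt u$ and $U$ is at least $1/K=\|G\|_p/K$. \QED

The next proof is chaining with adaptive truncation, as in \citet{Oss}.

\begin{lemma}\label{lm:bern}
Let $\{y_t\}_{t=1}^n$ be read-$w$, with $|y_t|\le\tau$ and $\|y_t\|_2\le v$. For $u\ge1$,
\[
\PP\left(\max_{l\le n}\Big|\sum_{t\le l}(y_t-\E y_t)\Big|>K(v\sqrt{nwu}+w\tau u)\right)\le e^{-u}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\xi_t$ be a function of $y_t$ with $|\xi_t|\le|y_t|\wedge c$, and let $I$ be an
interval. By \eqref{finner},
$\E\exp\{\lambda\sum_I(\xi_t-\E\xi_t)\}\le\exp\{|I|w\lambda^2v^2\}$ for
$|\lambda|\le1/(2wc)$. Hence, outside an event of probability at most $2e^{-s}$,
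\begin{equation}\label{bern}
\Big|\sum_{t\in I}(\xi_t-\E\xi_t)\Big|\le K(v\sqrt{|I|ws}+wcs).
\end{equation}
Assume $v>0$, and pad with zeros so that $n=2^R$. For $0\le r\le R$ put
\[
u_r:=u+2r+5,\qquad c_r:=v\sqrt{n2^{-r}/(wu_r)},\qquad d_r:=v\sqrt{n2^{-r}wu_r}.
\]
Then $c_r$ and $d_r$ decrease, and $wc_ru_r=n2^{-r}v^2/c_r=d_r$. Let $Q_r$ be the
largest absolute sum of the centered variables $y_t\I\{|y_t|\le c_r\}$ over an initial
segment of a dyadic block of length $n2^{-r}$.

For $r<R$, such a segment is an initial segment of a half-block, possibly preceded by
a full half-block. On each of the $2^{r+1}$ half-blocks apply \eqref{bern}, with
$s=u_r$ and $c=c_r$, to
\[
y_t\I\{|y_t|\le c_r\}\quad\text{and to}\quad|y_t|\I\{c_{r+1}<|y_t|\le c_r\}.
\]
The means of the latter variables sum to at most $d_{r+1}$ on a half-block. We obtain
$Q_r\le Q_{r+1}+Kd_r$. Also $Q_R\le2c_R\le2d_R$.

Finally apply \eqref{bern}, with $s=u_0$ and $c=\tau$, to $|y_t|\I\{|y_t|>c_0\}$ on the
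whole range. These means sum to at most $d_0$. The maximum in the lemma is then at
most
\[
K\Big(\sum_rd_r+w\tau u_0\Big)\le K(v\sqrt{nwu}+w\tau u).
\]
The exceptional probability is at most
$2e^{-u_0}+\sum_r2^{r+3}e^{-u_r}\le e^{-u}$. \QED

Now fix $n$ and a coordinate as in Lemma \ref{lm:main}, and drop the subscript $i$.
Choose distinct lags $m_1,m_2,\ldots$ with $\theta(m_r)\le\psi_r$, such that $\theta$
vanishes at all unlisted lags. Applying \eqref{burk} conditionally on the listed
innovations shows that $x_t$ is a.s.\ a function of $\{\epsilon_{t-m_r}\}_{r\ge1}$.
Define $h$ by $2^{h-1}\le n<2^h$, and put
\[
\cF_{t,j}:=\sigma(\epsilon_{t-m_r}:r<2^j),\qquad x_t^{[j]}:=\E(x_t|\cF_{t,j}),\qquad0\le j\le h .
\]
Then $\cF_{t,0}$ is trivial and $x_t^{[0]}=0$. For fixed $j$, any family whose $t$th
member is $\cF_{t,j}$-measurable is read-$2^j$, whatever the lags are.

\begin{lemma}\label{lm:stop}
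Let $\Lambda\ge e^2$, and let $\varphi$ be a random variable with
$0\le\varphi\le\Lambda^4$ and $\E\varphi=1$. Let $J_t$ be the largest $j\le h$ such that
$\E(\varphi|\cF_{t,j'})\le\Lambda$ for all $j'\le j$. Then
$\{J_t\ge j\}\in\cF_{t,j}$, and the following hold.
\smallskip\newline
$a.$ $\E[\varphi^q\,\#\{t\le n:J_t=j\}]\le48\cdot2^j\,\E\varphi^q$ for $0\le j\le h$.
\smallskip\newline
$b.$ $\E\big[\varphi\max_{l\le n}|\sum_{t\le l}x_t^{[J_t]}|\big]\le
K\{\cV_n\sqrt{n\ln\Lambda}+\cD_n\Lambda^{1/p}\ln\Lambda\}$.
\end{lemma}

\noindent\textbf{Proof.} Measurability is clear from the definition. Fix
$1\le j\le h$ and write
\[
w:=2^j,\qquad N_j:=\#\{t\le n:J_t<j\},\qquad\mu:=\E[\varphi N_j]/w .
\]

\noindent\textbf{Claim (a).} Doob's maximal inequality gives
$\Lambda\PP(J_t<j)\le\E[\varphi\I\{J_t<j\}]$. By \eqref{finner},
\[
\E\Lambda^{N_j/w}\le\prod_{t\le n}\{1+\Lambda\PP(J_t<j)\}^{1/w}\le e^\mu .
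\]
Jensen's inequality under $\varphi\,d\PP$ now yields
$\Lambda^\mu\le\E[\varphi\Lambda^{N_j/w}]\le\Lambda^4e^\mu$. As $\ln\Lambda\ge2$, this
forces $\mu\le8$. Therefore
\begin{equation}\label{count}
\E[\varphi N_j]\le8w\quad\text{and}\quad\E[\varphi\Lambda^{N_j/w}]\le\Lambda^8 .
\end{equation}
We have $\varphi^{q-1}\le\Lambda^4$, $\E\varphi^q\ge1$, and $s\le12\Lambda^{s-12}$ for
$s\ge12$. Splitting at $N_j=12w$ gives
\[
\E[\varphi^qN_j]\le12w\E\varphi^q+12w\Lambda^{-8}\E[\varphi\Lambda^{N_j/w}]\le24w\E\varphi^q .
\]
The claim follows, since $\#\{t:J_t=j-1\}\le N_j$ and $\#\{t:J_t=h\}\le n<2^h$.
\medskip

\noindent\textbf{Claim (b).} Put $y_{t,j}:=x_t^{[j]}-x_t^{[j-1]}$, so that
$x_t^{[J_t]}=\sum_{j=1}^hy_{t,j}\I\{J_t\ge j\}$. By \eqref{burk} and orthogonality,
\[
\|y_{t,j}\|_p\le b_j:=K2^{j/2}\psi_{2^{j-1}}\quad\text{and}\quad\|y_{t,j}\|_2\le v\wedge b_j .
\]
Levels with $b_j=0$ can be ignored. Set $\tau:=b_j(\Lambda n/w)^{1/p}$ and
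$\bar y_t:=y_{t,j}\I\{|y_{t,j}|\le\tau\}$. Then
\begin{equation}\label{trunc}
\sum_{t\le n}\E|y_{t,j}-\bar y_t|\le nb_j^p\tau^{1-p}=w\tau/\Lambda .
\end{equation}
Decompose
\[
y_{t,j}\I\{J_t\ge j\}=(\bar y_t-\E\bar y_t)+\E\bar y_t-\bar y_t\I\{J_t<j\}
+(y_{t,j}-\bar y_t)\I\{J_t\ge j\}.
\]
For each of the four terms we bound the expectation, under $\varphi\,d\PP$, of its
largest absolute partial sum.

For the first term, the exceptional event of Lemma \ref{lm:bern} has
$\varphi\,d\PP$-probability at most $\Lambda^4e^{-u}$. Integration gives the bound
$K\{(v\wedge b_j)\sqrt{nw\ln\Lambda}+w\tau\ln\Lambda\}$. The second contributes at most
$w\tau$, by \eqref{trunc} and $\E y_{t,j}=0$. The third contributes at most $8w\tau$, by
\eqref{count}. The fourth is $\cF_{t,j}$-measurable and vanishes unless
$\E(\varphi|\cF_{t,j})\le\Lambda$. By \eqref{trunc} it contributes at most $w\tau$.

Now $w\tau=\Lambda^{1/p}n^{1/p}2^{j/q}b_j$. Since $\psi$ is non-increasing,
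\[
\sum_{j=1}^h2^{j/2}(v\wedge b_j)\le K\cV_n\quad\text{and}\quad
n^{1/p}\sum_{j=1}^h2^{j/q}b_j\le K\cD_n .
\]
Summing over $j$ proves the claim. \QED

The last lemma supplies the counterexamples.

\begin{lemma}\label{lm:burst}
Let $n\ge2$ and $0<\pi\le1/4$, and let $\epsilon_t$ be iid $N(0,1)$. There is a
stationary process $\zeta_t=g(\epsilon_t,\ldots,\epsilon_{t-n+1})\in[0,1]$ with
\[
\E\zeta_t\le\pi,\qquad
\max_m\theta(m)\le K\pi^{1/p}\sqrt{\frac{\ln(1/\pi)}{n}},\qquad
\PP\Big(\sum_{t\le n}\zeta_t\ge\frac n2\Big)\ge e^{-3}\pi .
\]
On the last event, $\sum_{t\le n}(\zeta_t-\E\zeta_t)\ge n/4$.
\end{lemma}

\noindent\textbf{Proof.}
Let $w:=\lceil n/2\rceil$ and $\lambda:=\ln(1/\pi)>1$, and define
\[
W_t:=\frac1{\sqrt w}\sum_{m=0}^{w-1}\epsilon_{t-m},\qquad
Y_t:=\max_{0\le s<w}W_{t-s},\qquad
\zeta_t:=\min\{1,\sqrt\lambda(Y_t-u)_+\},
\]
where $u$ solves $\PP(Y_t>u)=\pi$. Then $\E\zeta_t\le\pi$, and $\zeta_t$ is a Lipschitz
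function of $2w-1\le n$ innovations. Its partial derivatives are a.e.\ bounded by
$\sqrt{\lambda/w}\,\I\{Y_t>u\}$. For Lipschitz $f$ and independent standard normal
$\epsilon,\epsilon'$, we have $\|f(\epsilon)-f(\epsilon')\|_p\le K\|f'(\epsilon)\|_p$
\citep{Pis}. Applying this in one variable gives the bound on $\theta(m)$.

Adding $(\lambda w)^{-1/2}$ to each of the $2w-1$ innovations raises $Y_t$ by
$\lambda^{-1/2}$. The shift has squared length at most $2/\lambda$, so its likelihood
ratio has $\mathcal L_{\lambda+1}$-norm at most $e$. H\"older's inequality gives
$\pi\le e\,\PP(\zeta_t=1)^{\lambda/(\lambda+1)}$, whence $\PP(\zeta_t=1)\ge e^{-3}\pi$.

If $\zeta_w=1$, then $W_s\ge u+\lambda^{-1/2}$ for some $1\le s\le w$. In that case
$\zeta_t=1$ for the $w$ indices $s\le t\le s+w-1$, all of which lie in $[1,n]$. \QED

\subsection{Technical proofs}

\noindent\textbf{Proof of Lemma \ref{lm:main}.}
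Claim (b) follows from (a), since for any numbers $R_i\ge0$
\begin{equation}\label{maxp}
\max_i\cZ_{i,n}^p\le\max_iR_i^p+\sum_i\cZ_{i,n}^p\I\{\cZ_{i,n}>R_i\}.
\end{equation}
For (a), write $\cZ:=\cZ_{i,n}$. Enlarging $K_p$, we may assume $k\ge2e^4$. Work on the
product space of the innovations and one extra uniform variable, so that there are no
atoms. It suffices to show
\begin{equation}\label{goal}
k^{1/p}\|\cZ\I_A\|_p\le\cR_n(k)\quad\text{whenever }\PP(A)\le1/k .
\end{equation}
Indeed, $\{\cZ>\cR_n(k)\}$ then has no subset of probability $1/k$. Its probability
is thus below $1/k$, and \eqref{goal} applies to it.
\medskip

\textbf{Step 1 (duality).} Assume $\|\cZ\I_A\|_p>0$ and put
\[
f:=\tfrac12\I_A\big\{k+k^{1/p}\cZ^{p-1}/\|\cZ\I_A\|_p^{p-1}\big\}.
\]
Then $f\ge k/2$ on $A$, $\|f\|_q\le k^{1/p}$, $\E f\le1$, and
$k^{1/p}\|\cZ\I_A\|_p\le2\E[f\cZ]$. For $\nu\ge0$ define
\[
\lambda_\nu:=(k/2)^{2^{\nu-1}},\qquad
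A_\nu:=\{\lambda_\nu^2\le f<\lambda_\nu^4\},\qquad\mu_\nu:=\E[f\I_{A_\nu}].
\]
The sets $A_\nu$ partition $A$, and $\lambda_0\ge e^2$. Since $\E f^q\le k^{q-1}$,
\begin{equation}\label{mu}
\mu_\nu\le1\wedge(2\lambda_0^2/\lambda_\nu^2)^{q-1},\qquad\text{where }
\lambda_0/\lambda_\nu\le e^{-2(2^\nu-1)} .
\end{equation}
Discard the $\nu$ with $\mu_\nu=0$. Apply Lemma \ref{lm:stop} to
$\varphi_\nu:=f\I_{A_\nu}/\mu_\nu$ and $\Lambda_\nu:=\lambda_\nu/\mu_\nu$, and call the
resulting indices $J_t^\nu$. With $B_{t,j}:=\bigcup_\nu(A_\nu\cap\{J_t^\nu=j\})$,
\begin{equation}\label{split}
\E[f\cZ]\le\sum_\nu\mu_\nu\E\Big[\varphi_\nu\max_{l\le n}\Big|\sum_{t\le l}x_t^{[J_t^\nu]}\Big|\Big]
+\sum_{j=0}^h\sum_{t\le n}\E\big[f\,|x_t-x_t^{[j]}|\,\I_{B_{t,j}}\big].
\end{equation}

\textbf{Step 2 (the stopped part).} By $\mu\ln(1/\mu)\le1$ and \eqref{mu},
\[
\sum_\nu\mu_\nu\sqrt{\ln\Lambda_\nu}\le\sum_\nu\sqrt{\mu_\nu(1+2^\nu\ln\lambda_0)}\le K\sqrt{\ln k}.
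\]
Fix $\vartheta\in(1/p,2/(p+1))$. Then $c:=2(q-1)(1-\vartheta)-\vartheta>0$, and
\eqref{mu} gives
\[
\sum_\nu\mu_\nu\Lambda_\nu^{1/p}\ln\Lambda_\nu
\le K\sum_\nu\mu_\nu^{1-\vartheta}\lambda_\nu^\vartheta
\le K\lambda_0^\vartheta\sum_\nu(\lambda_0/\lambda_\nu)^c
\le Kk^{1/(p+1)}\le\frac{Kk^{1/p}}{\sqrt{\ln k}} .
\]
By Lemma \ref{lm:stop}.b, the first sum in \eqref{split} is at most
$K\{\cV_n\sqrt{n\ln k}+k^{1/p}\cD_n/\sqrt{\ln k}\}$.
\medskip

\textbf{Step 3 (the remainder).} We have
$\I_{A_\nu}\le\mu_\nu\varphi_\nu/\lambda_\nu^2$. Also
$\E(\varphi_\nu|\cF_{t,j})\le\Lambda_\nu$ on the $\cF_{t,j}$-measurable event
$\{J_t^\nu\ge j\}$. Hence
\[
\PP(B_{t,j}|\cF_{t,j})\le\sum_\nu\I\{J_t^\nu\ge j\}\PP(A_\nu|\cF_{t,j})
\le\sum_\nu\lambda_\nu^{-1}\le2/\lambda_0\le k^{-1/4}.
\]
Freeze the innovations generating $\cF_{t,j}$, and apply Lemma \ref{lm:rare} to
$x_t-x_t^{[j]}$ as a function of the others. Then take $\Lp$-norms in the frozen
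variables, using Minkowski's inequality in $\mathcal L_{p/2}$. This yields
\[
\|(x_t-x_t^{[j]})\I_{B_{t,j}}\|_p\le K\Big(\frac{T_j}{\sqrt{\ln k}}+U_j\Big),
\quad T_j:=\Big(\sum_{r\ge2^j}\psi_r^2\Big)^{1/2},
\quad U_j:=\Big(\sum_{r\ge2^j}\psi_r^p\Big)^{1/p}.
\]
By Lemma \ref{lm:stop}.a,
\[
\sum_{t\le n}\E[f^q\I_{B_{t,j}}]=\sum_\nu\mu_\nu^q\E[\varphi_\nu^q\,\#\{t:J_t^\nu=j\}]
\le48\cdot2^j\E f^q .
\]
H\"older's inequality, jointly in $t$ and the sample point, therefore bounds the
second sum in \eqref{split} by
\begin{equation}\label{rem}
K(nk)^{1/p}\sum_{j=0}^h2^{j/q}\Big(\frac{T_j}{\sqrt{\ln k}}+U_j\Big).
\end{equation}
Now $T_j\le\sum_{j\le l<h}2^{l/2}\psi_{2^l}+T_h$ and
$U_j\le\sum_{j\le l<h}2^{l/p}\psi_{2^l}+U_h$. Summing first over $j$ gives
\[
n^{1/p}\sum_{j=0}^h2^{j/q}T_j\le K\cD_n\quad\text{and}\quad
n^{1/p}\sum_{j=0}^h2^{j/q}U_j\le K(n^{1/p}\Psi_n+nU_h).
\]
Finally $U_h\le\psi_n^{1-2/p}T_h^{2/p}\le n^{1/p-1/2}(\sqrt n\psi_n+T_h)$, so that
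$nU_h\le n^{1/p}\Psi_n+n^{1/p-1/2}\cD_n$. Thus \eqref{rem} is at most
$Kk^{1/p}\cH_n(k)$, which proves \eqref{goal}. \QED

\noindent\textbf{Proof of Theorem \ref{thm:test}.}
Write $N=2^j$. Monotonicity of $\psi$ and regular variation give
$\varrho_{2N}/K\le\varrho_n\le K\varrho_N$ for $N\le n\le2N$. The two conditions are
therefore equivalent to $\varrho_{2^j}\to0$ and $\sum_j\varrho_{2^j}<\infty$.

Steps 1 and 2 use only $\beta:=\gamma+\kappa/p\in(0,1/q)$, and Step 4 uses only
$\kappa>0$. We reuse them for Theorem \ref{thm:lil}.
\medskip

\textbf{Step 1 (size of $\cH_N$).} Suppose $\varrho_n$ is bounded. We have
$\sqrt n\psi_n=\varrho_n^{1/p}c_n$, where $c_n:=a_nk_n^{-1/p}\sqrt{L(k_n)}$ is regularly
varying with index $-\beta$. Potter's bound \citep[Theorem 1.5.6]{BGT} gives
$c_{2^l}/c_{2^j}\le K2^{-\beta(l-j)+\eta|l-j|}$. Take
$\eta:=\frac12\min\{\beta,1/q-\beta\}$. Then
\[
\cD_N\le KN\sum_{l\ge0}\min\{1,2^{(l-j)/q}\}2^{l/2}\psi_{2^l}
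\le KNc_N\sum_{l\ge0}2^{-\eta|l-j|}\varrho_{2^l}^{1/p}.
\]
Moreover $\Psi_N\le N^{(1/2-\beta)_++o(1)}$. Hence
$(Nk_N)^{1/p}\Psi_N/(Na_N)\le N^{(\beta\vee1/2)-1/q+o(1)}$, a negative power of $N$.
Since $L(k_N)=O(\ln N)$, we conclude that
\begin{equation}\label{delta}
k_N^{1/p}\cH_N(k_N)\le KNa_N\delta_j,\qquad
\delta_j:=\frac1j+\sum_{l\ge0}2^{-\eta|l-j|}\varrho_{2^l}^{1/p}.
\end{equation}
If $\varrho_n\to0$, then $\delta_j\to0$. If $\sum_j\varrho_{2^j}<\infty$, then
$\sum_j\delta_j^p<\infty$ by Young's convolution inequality.
\medskip

\textbf{Step 2 (an almost sure bound).} Suppose $\sum_j\varrho_{2^j}<\infty$. Choose
$\varepsilon_j\ge\delta_j$ with $\delta_j/\varepsilon_j\to0$ and
$\sum_j\varepsilon_j^p<\infty$. Use Lemma \ref{lm:main}.a with
$k:=k_N/\varepsilon_j^p$, which lies in $[k_N,j^pk_N]$ for large $j$. A union bound gives
$\PP(\max_{i\le k_N}\cZ_{i,N}>\cR_N(k))\le\varepsilon_j^p$. The function $\cH_N$ is
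non-increasing, and $L(k)\le K\ell_N$. By \eqref{delta} and the Borel--Cantelli lemma,
\begin{equation}\label{as}
\max_{i\le k_N}\cZ_{i,N}\le K\cV_N\sqrt{N\ell_N}+o(Na_N)\quad a.s.
\end{equation}
Here $K$ depends only on $p$, and $\cV_N$ may be computed with any
$v\ge\sup_{i,t}\|x_{i,t}\|_2$.
\medskip

\textbf{Step 3 (sufficiency).} Since $\gamma<1/2$ and $\kappa>0$, bounded $\varrho_n$ gives
\[
\frac{\cV_N\sqrt{N\ell_N}}{Na_N}\le\frac{\Psi_N\sqrt{N\ell_N}}{Na_N}
\le N^{\max\{\gamma-1/2,\,-\kappa/p\}+o(1)}\to0 .
\]
For $N/2<n\le N$ we have $\cM_n^*/a_n\le K\cM_N^*/a_N$. Convergence in $\Lp$ in (a) now
follows from Lemma \ref{lm:main}.b and \eqref{delta}. Almost sure convergence in (b)
follows from \eqref{as}.
\medskip

\textbf{Step 4 (necessity).} Take any numbers $s_j\in\{0\}\cup[j^{-2},1]$. When
$s_j>0$, fill the coordinates $k_{N/2}<i\le k_N$ with copies of
$H_j(\zeta_t-\E\zeta_t)$. Here $\zeta_t$ comes from Lemma \ref{lm:burst} with $n=N$, and
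\[
\pi:=\frac{s_j}{4k_N},\qquad H_j:=c\,a_N(\varrho_N/s_j)^{1/p}.
\]
All copies are independent, and all remaining coordinates are zero.

Since $\kappa>0$, we have $\ln(1/\pi)\le KL(k_N)$. Each copy therefore has at most $N$
non-zero coefficients, all bounded by $Kc\psi_N$. For small $c>0$ the array lies in
$\mathfrak P(\psi)$. Also $k_N-k_{N/2}\ge k_N/K$ for large $j$. So with probability at
least $s_j/K$, some coordinate of the $j$th group has sample mean at least $H_j/4$ at
time $N$. These events are independent over $j$.

If $\varrho_{2^j}\not\to0$, take $s_j=1$. Then $\cM_n/a_n$ does not tend to zero in
probability. If $\sum_j\varrho_{2^j}=\infty$, take
\[
s_j:=\frac{\varrho_{2^j}\wedge1}{1+\sum_{l\le j}(\varrho_{2^l}\wedge1)},
\]
and replace it by $0$ when it is below $j^{-2}$. Then $\sum_js_j=\infty$ by the
Abel--Dini theorem, and $H_j/a_N\to\infty$ along the $j$ with $s_j>0$. The second
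Borel--Cantelli lemma gives $\limsup_n\cM_n/a_n=\infty$ a.s. \QED

\noindent\textbf{Proof of Theorem \ref{thm:sum}.}
\medskip

\noindent\textbf{Claim (a).} Let $\bar k_n=(nL(n))^{p/2}$ and
$\psi_r:=\sup_i\theta_i^*(r)$. For sufficiency we may take $k_n=\lceil K\bar k_n\rceil$,
which has index $p/2<p-1$. The sequence $n\psi_n$ is bounded, so with $a_n=1$ we get
$\varrho_n\le K(n\psi_n)^p\le Kn\psi_n$. Thus $\sum_n\varrho_n/n<\infty$ and
$\varrho_n\to0$, and Theorem \ref{thm:test} applies.

Conversely, suppose $k_n/\bar k_n$ is unbounded. Choose $n_j\ge2^j$ with
$k_{n_j}\ge2^{jp}\bar k_{n_j}$. Let $\zeta_t^{(j)}$ come from Lemma \ref{lm:burst} with
$n=n_j$ and $\pi_j:=2^{-jp}/(4\bar k_{n_j})$, using the same innovations for all $j$.
Since $\ln(1/\pi_j)\le KL(n_j)$, the coefficients of $\zeta_t^{(j)}$ sum to at most
$K2^{-j}$.

Hence $\zeta_t:=\sup_j\zeta_t^{(j)}$ is bounded and stationary, has summable
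coefficients, and satisfies $\E\zeta_t\le1/4$. For independent copies of
$\zeta_t-\E\zeta_t$ and every $j$,
\[
\PP(\cM_{n_j}\ge1/4)\ge1-\exp\{-e^{-3}\pi_jk_{n_j}\}\ge1-\exp\{-e^{-3}/4\}.
\]

\noindent\textbf{Claims (b) and (c).} Use the profile $\theta_i^*$ for coordinate $i$.
Uniformly in $i$ we have $\Psi_n\le K$. On $\mathfrak B$, $\cD_n\le K\sqrt n$ by Remark
\ref{rm:tri}. On $\mathfrak C$, $\theta_i^*(r)\le Kr^{1/p-3/2}$, so $\cD_n\le Kn^{1/p}$.

In both cases, for each $\varepsilon>0$ and all large $n$,
$\cR_n(\varepsilon^p\bar k_n)\le K\varepsilon n$, with $K$ free of $\varepsilon$ and $i$.
Lemma \ref{lm:main}.a and \eqref{maxp} give
\[
\PP(\cM_n^*>K\varepsilon)\le\frac{k_n}{\varepsilon^p\bar k_n}
\quad\text{and}\quad
\E(\cM_n^*)^p\le K^p\Big(\varepsilon^p+\frac{k_n}{\bar k_n}\Big).
\]
This proves $\Lp$-convergence when $k_n=o(\bar k_n)$. The series condition is equivalent
to $\sum_jk_{2^j}/\bar k_{2^j}<\infty$, and $\cM_n^*\le2\cM_{2^j}^*$ for
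$2^{j-1}<n\le2^j$. The Borel--Cantelli lemma then gives the strong law.

For necessity, each $n\ge2$ admits a stationary \emph{$n$-block}: a process whose sum in
the definition of the class is at most $K$, and for which
$\PP(\sum_{t\le n}x_t\ge n/4)\ge1/(K\bar k_n)$. For $\mathfrak B$, center the process of
Lemma \ref{lm:burst} with $\pi=1/(4\bar k_n)$. For $\mathfrak C$, take
$x_t=n(\xi_t-\pi)$ with iid Bernoulli$(\pi)$ variables $\xi_t$ and $\pi=n^{-p}/4$.

Given $n_1<n_2<\cdots$, fill the coordinates $k_{n_{j-1}}<i\le k_{n_j}$ with independent
$n_j$-blocks, and set any others to zero. If $k_n/\bar k_n\not\to0$, choose $n_j$ with
$k_{n_j}\ge\bar k_{n_j}/K$ and $k_{n_j}\ge2k_{n_{j-1}}$. Then $\PP(\cM_{n_j}\ge1/4)$ is
bounded away from zero.

If the series diverges, take $n_j=2^j$. Since
$\sum_{l\ge j}1/\bar k_{2^l}\le K/\bar k_{2^j}$, summation by parts shows
$\sum_j(k_{2^j}-k_{2^{j-1}})/\bar k_{2^j}=\infty$. By the second Borel--Cantelli lemma,
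$\cM_{2^j}\ge1/4$ infinitely often a.s. \QED

\noindent\textbf{Proof of Theorem \ref{thm:lil}.}
Let $a_n:=\sqrt{2\ell_n/n}$. Then $\gamma=1/2$ and $\beta=1/2+\kappa/p<1/q$, and
\eqref{lilcond} says $\sum_n\varrho_n/n<\infty$. Claim (c) is Step 4 of the proof of
Theorem \ref{thm:test}. Assume \eqref{lilcond} from now on.
\medskip

\textbf{Step 1 (approximation).} Fix $w\in\mathbb N$. Obtain $z_{i,t}$ by conditioning
$x_{i,t}$ on the innovations at its first $w$ listed lags, clipping the result to
$[-w,w]$, and centering. None of these operations increases the dependence
coefficients. So $e_{i,t}:=x_{i,t}-z_{i,t}$ has profile $2\psi$. By \eqref{burk},
\[
\|e_{i,t}\|_2\le v_w:=K\Big(\sum_{r>w}\psi_r^2\Big)^{1/2}+Kw^{1-p/2}.
\]
Dominated convergence gives $\varepsilon_w:=\sum_r(2\psi_r\wedge v_w)\to0$ as
$w\to\infty$. Summability of $\psi$ also gives $\cD_n=o(\sqrt n)$. Apply \eqref{as}, and
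Lemma \ref{lm:main}.b with $k=1$, to $\{e_{i,t}\}$. With $K$ free of $w$,
\begin{equation}\label{approx}
\limsup_n\max_{i\le k_n}\frac{|\sum_{t\le n}e_{i,t}|}{na_n}\le K\varepsilon_w\ \ a.s.,
\qquad
\limsup_n\sup_i\frac{\|\sum_{t\le n}e_{i,t}\|_2}{\sqrt n}\le K\varepsilon_w .
\end{equation}

For each $i$, the family $\{z_{i,t}\}$ is read-$w$, is bounded by $2w$, and has a
dependency graph of degree less than $w^2$. By \citet[Section 9.1]{FMN}, a sum of $M$
variables bounded by $A$, with a dependency graph of maximal degree $D$, has $r$th
cumulant at most $2^{r-1}r^{r-2}M(D+1)^{r-1}A^r$ in absolute value. Sum the cumulant
series of $S_{i,I}:=\sum_{t\in I}z_{i,t}$. For a constant $K_w$ depending only on $w$,
\begin{equation}\label{cum}
\big|\ln\E e^{uS_{i,I}}-\tfrac12u^2\E S_{i,I}^2\big|\le K_w|I||u|^3
\quad\text{for }|u|\le1/K_w .
\end{equation}
Note that $\ell_n\to\infty$ and $\ell_n=O(\ln n)$.
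\medskip

\textbf{Step 2 (Claim (a)).} Take $\sigma'>\sigma+K\varepsilon_w$. Use \eqref{approx},
\eqref{cum} and Chernoff's bound with $u=\pm a_n/\sigma'$. For some $\eta>0$ and all
large $n$,
\[
\max_{i\le k_n}\PP(|S_{i,[1,n]}|>\sigma'na_n)\le e^{-(1+\eta)\ell_n}.
\]
Let $n_j:=\lceil(1+\delta)^j\rceil$ with $\delta>0$. Then
$\sum_jk_{n_j}e^{-(1+\eta)\ell_{n_j}}<\infty$. Hence a.s., for large $j$,
$\max_{i\le k_{n_j}}|S_{i,[1,n_j]}|\le\sigma'n_ja_{n_j}$.

Next apply Lemma \ref{lm:bern} with $u=2\ell_{n_j}$. Almost surely, for large $j$, all
partial sums within $(n_{j-1},n_j]$ of all coordinates $i\le k_{n_j}$ are at most
$K_w'\sqrt\delta\,n_ja_{n_j}$ in absolute value, with $K_w'$ free of $\delta$. Let
$\delta\downarrow0$ and use \eqref{approx}. This gives
$\limsup_n\cM_n/a_n\le\sigma'+K\varepsilon_w$ a.s. Now let
$\sigma'\downarrow\sigma+K\varepsilon_w$, and then $w\to\infty$.
\medskip

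\textbf{Step 3 (Claim (b)).} We may assume $\sigma>0$, and list the same lags for all
$i$. Then $z_{i,t}$ is stationary and $m$-dependent for some finite $m$. So
$\sigma_w^2:=\lim_n\E S_{i,[1,n]}^2/n$ exists. By \eqref{approx},
$\sigma_w\ge\sigma-K\varepsilon_w>0$ for large $w$.

Fix $0<\sigma''<\sigma_w$ and an integer $D\ge2$. Put $n_j:=D^j$,
$I_j:=(n_{j-1}+m,n_j]$ and $X_{i,j}:=S_{i,I_j}/\sqrt{|I_j|\ell_{n_j}}$. By \eqref{cum},
\[
\ell_{n_j}^{-1}\ln\E\exp\{\lambda\ell_{n_j}X_{i,j}\}\to\lambda^2\sigma_w^2/2
\quad\text{for all }\lambda\in\mathbb R .
\]
By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, $X_{i,j}$ obeys a large
deviation principle with speed $\ell_{n_j}$ and rate function $x^2/(2\sigma_w^2)$. Thus,
for large $j$,
\[
\PP(X_{i,j}>\sqrt2\sigma'')\ge e^{-\ell_{n_j}}=\frac1{k_{n_j}\,j\ln D}.
\]
These events are independent over the pairs $(i,j)$ with $i\le k_{n_j}$, and their
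probabilities have an infinite sum. So a.s.\ one of them occurs for infinitely many $j$.

Lemma \ref{lm:bern} with $u=2\ell_{n_j}$ shows that a.s., for large $j$,
\[
\max_{i\le k_{n_j}}|S_{i,[1,n_{j-1}+m]}|\le K_w'D^{-1/2}n_ja_{n_j},
\]
with $K_w'$ free of $D$. Together with \eqref{approx}, this gives
\[
\limsup_n\cM_n/a_n\ge\sigma''\sqrt{1-1/D}-K_w'D^{-1/2}-K\varepsilon_w\quad a.s.
\]
Let $D\to\infty$, then $\sigma''\uparrow\sigma_w$, and finally $w\to\infty$. \QED

\begin{table}[ht]
\centering\small
\caption{Summary of Results}\label{tab}
\medskip
\begin{tabular}{lllll}
\textbf{Class}&$\boldsymbol{\bar k_n}$&\textbf{max-WLLN iff}&\textbf{max-SLLN iff}&\textbf{Theorem}\\
\hline\hline
$\mathfrak A$&$(n\ln n)^{p/2}$&$k_n=O(\bar k_n)$&$k_n=O(\bar k_n)$&\ref{thm:sum}.a\\
$\mathfrak B$&$(n\ln n)^{p/2}$&$k_n=o(\bar k_n)$&$\sum k_n/(n\bar k_n)<\infty$&\ref{thm:sum}.b\\
$\mathfrak C$&$n^{p-1}$&$k_n=o(\bar k_n)$&$\sum k_n/(n\bar k_n)<\infty$&\ref{thm:sum}.c\\
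$\mathfrak P(\psi)$&$\psi_n^{-p}(\ln n/n)^{p/2}$&$k_n=o(\bar k_n)$&$\sum k_n/(n\bar k_n)<\infty$&\ref{thm:test}\\
\hline
\end{tabular}

\smallskip
{\footnotesize In the last row $k_n$ is regularly varying with index in $(0,p-1)$.}
\end{table}

\end{document}
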